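# When Does a Pure Regime Invade an Impure One? A Sharp Threshold for Causal Regime Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many time series pass through several regimes, each with its own causal graph. CASTOR learns them by cutting the series into windows and alternately relabelling the samples and refitting the graphs. It relies on the principle that a pure window grows at the expense of an impure neighbour. We determine when this principle holds. The deciding quantity is the variance of the log-likelihood ratio at the border, and the threshold is π²/3. Above it, a locally initialized run with solved maximization steps recovers every graph and locates every change point within $O(\log^4T)$ of the $T$ samples, in $O(\log T)$ iterations. Below it, starts arbitrarily close to the truth need $\Omega(T/\log^3T)$ iterations, and an impure window can survive as a spurious regime. This can happen at arbitrarily large Kullback–Leibler divergence. Omitting the rounding of the labels lowers the threshold to zero. The results cover linear and nonlinear mechanisms with instantaneous and lagged links.

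## 1 INTRODUCTION

Causal relations in climate, financial or neural data often change at unknown times, so the segments and their graphs must be learned together. CASTOR (Rahmani and Frossard, 2025a) does this with an expectation-maximization (EM) scheme. A softmax function of time, which we call the *gate*, assigns prior weights to the regimes. Each sample receives its most probable label, and the gate and graphs are refitted to these labels. FANTOM (Rahmani and Frossard, 2025b) uses the same gate and the same rounding.

The scheme starts from equal windows. A window is *pure* if it lies within one true segment, and *impure* otherwise. Section 3.2 of the CASTOR paper argues that a pure window takes some samples from an impure neighbour at each iteration, so that their border eventually reaches the change point. But refitting also changes the width of the gate, and the width sets the length of the next step. If the steps shrink geometrically, the border stops short even though every step points the right way.

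We therefore ask when the border completes its journey. Our contributions are as follows:

- We solve the dynamics of an isolated border. It reaches the change point from every start if and only if the log-likelihood ratio has variance at least π²/3 under both regimes.
- We prove that the same constant governs the full algorithm on one finite, dependent trajectory, with several regimes and with the graphs relearned at each iteration. It separates logarithmic from nearly linear iteration counts.
- We give examples in which the algorithm retains a nonexistent collider, or stalls between regimes that a single sample can distinguish.
- We show that unrounded labels restore local convergence for all distinct regimes.

**Related works.** Rahmani and Frossard (2025a) study the maximizer of their score and leave convergence open in their Appendix D. Zan et al. (2026) propose a different alternating method, based on Markov blankets. The softmax time gate appears earlier in Chamroukhi et al. (2009), who fit it by ordinary EM and evaluate it experimentally.

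The closest convergence theory concerns mixtures of experts (Jordan and Xu, 1995; Makkuva et al., 2019; Fruytier et al., 2025; Candocia et al., 2026). Its recovery guarantees assume a true gate with finite parameters. Here the true gate is a step function, so the solution lies at infinity, as do all wrong segmentations. Rounding the labels gives classification EM (Celeux and Govaert, 1992), which is known to bias the components of overlapping mixtures (Bryant and Williamson, 1978). The failure found here occurs even when the components are known.

Global optimization can locate regression breaks to $O_P(1)$ (Bai and Perron, 1998). Our results concern the iteration and do not improve that statistical rate. To our knowledge, they are the first convergence guarantee and the first sharp failure criterion for this iteration.

## 2 FRAMEWORK

**Notation.** We observe $x_1,\dots,x_T\in\mathbb R^d$ and write $y_t=(x_t,\dots,x_{t-L})$, where $L$ is the maximum lag and $y_0$ is fixed. Let $\sigma(s)=1/(1+e^{-s})$. A logistic variable $\Lambda$ has distribution function $\sigma$ and variance
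$$\kappa=\pi^2/3 .$$
We set $\nu=\log^3T$. Constants $C$ may change from line to line and do not depend on $T$. "With high probability" means with probability tending to one as $T\to\infty$.

**SEMs with multiple regimes.** A parameter $\theta\in\Theta$ specifies a structural equation model (SEM)
$$x_t^i=g_{\theta,i}(y_t)+\epsilon_t^i,\qquad \epsilon_t^i\ \text{i.i.d. }\mathcal N(0,1).$$
Its graph $\mathcal G(\theta)$ records the variables on which each $g_{\theta,i}$ actually depends, and is required to be acyclic. The density of $x_t$ given the past is
$$f_\theta(y_t)=(2\pi)^{-d/2}\exp\big(-\tfrac12\|x_t-g_\theta(y_t)\|^2\big).$$
Fix $0=a_0<\dots<a_K=1$ and put $\tau_k=a_kT$. The segment $\tau_{k-1}<t\le\tau_k$ follows the parameter $\theta_k^*$, and consecutive segments have different densities. A recurring regime is counted once per segment. We write $P_k$ for the stationary law of $y_t$ under $\theta_k^*$.

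**Definition 1 (Borders and widths).** A gate with $N$ labels is a probability vector $p_u(t)\propto\exp(\alpha_1^ut+\alpha_0^u)$. When the slopes increase with $u$, its *borders* $b_u$ and *widths* $h_u>0$ are defined by
$$\log\frac{p_{u+1}(t)}{p_u(t)}=\frac{t-b_u}{h_u},\qquad 1\le u<N.$$

**The algorithm.** A *state* consists of a gate and models $\theta^1,\dots,\theta^N$. As in Samdani et al. (2012), we use a temperature $\omega\in[0,1]$ to treat rounded and unrounded labels together. An iteration has three parts.

1. *Expectation.* Compute probability vectors $\gamma_{t,u}\propto\big(p_u(t)f_{\theta^u}(y_t)\big)^{1/\omega}$. For $\omega=0$, put all the weight on a maximizing label. CASTOR has $\omega=0$, and ordinary EM has $\omega=1$.
2. *Gate fitting.* Maximize $\sum_{t,u}\gamma_{t,u}\log p'_u(t)$ over gates $p'$. The supremum need not be attained, so we accept any gate that meets the first-order conditions to the tolerance
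$$\Big|\sum_t\big(p'_u(t)-\gamma_{t,u}\big)\Big|\le\frac1T,\qquad \Big|\sum_t t\big(p'_u(t)-\gamma_{t,u}\big)\Big|\le1.\tag{1}$$
Such a gate exists because the objective is smooth and bounded above.
3. *Graph fitting.* Let $\theta^u$ maximize $T^{-1}\sum_t\gamma_{t,u}\log f_\theta(y_t)-\lambda|\mathcal G(\theta)|$, where $|\mathcal G|$ counts edges and $\lambda>0$ is fixed.

CASTOR also discards labels carrying fewer than $\zeta$ samples. We take $\zeta$ to be at most half the shortest window. This rule never fires in the iterations we analyse.

**Definition 2 (Windows and close states).** Fix $0=\beta_0<\dots<\beta_N=1$ and the windows $W_u=\{t:\beta_{u-1}T<t\le\beta_uT\}$. Let $\bar P_u$ mix the laws $P_k$ in their limiting proportions in $W_u$, and let $\Theta_u=\arg\max_\theta\mathbb E_{\bar P_u}\log f_\theta$. A gate is *$\delta$-close* if $|b_u-\beta_uT|\le\delta T$ and $0<h_u\le\delta T$ for all $u$. A state is $\delta$-close if, in addition, every $\theta^u$ is within $\delta$ of $\Theta_u$.

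The *window initialization* puts $b_u=\beta_uT$ and fits $\theta^u$ on $W_u$. Its widths are free, since an exact gate fit to the windows would make them zero. By Lemma 3, it is $\delta$-close with high probability when the widths are at most $\delta T$ and $\lambda$ is small enough.

## 3 BORDER DYNAMICS

We first describe one border $(b,h)$ between two fixed models. Let $\ell$ be the logarithm of the left density divided by the right density. The data have law $P$ before a time $\tau$ and law $Q$ after it, where $P=Q$ is allowed. In this section time ranges over $\mathbb R$ and averages are replaced by expectations. Appendix B proves that the full algorithm follows the resulting recursion.

### 3.1 Expectation step: The label profile

Put $s=(t-b)/h$ and $c=(\tau-b)/h$. The right label receives weight $\sigma((s-\ell)/\omega)$, which is read as $\mathbf 1_{s>\ell}$ when $\omega=0$. Let $Z=\ell(y)+\omega\Lambda$, with $\Lambda$ independent of $y$. The expected weight is
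$$G_c(s)=\begin{cases}P(Z<s),&s\le c,\\ Q(Z<s),&s>c.\end{cases}$$

### 3.2 Maximization step: Moment matching

Write the new gate as $\sigma((s-m)/r)$. The first-order conditions say that its difference from $G_c$ integrates to zero against $1$ and $s$. They give
$$m(c)=\int\big(\mathbf 1_{s>0}-G_c(s)\big)\,ds,\qquad m(c)^2+\kappa r(c)^2=\int2s\big(\mathbf 1_{s>0}-G_c(s)\big)\,ds.\tag{2}$$
One iteration is therefore
$$b'=b+h\,m(c),\qquad h'=h\,r(c).\tag{3}$$

### 3.3 The threshold

When $P=Q$, the profile $G_c$ is the distribution function of $Z$. With $D=\mathbb E_P\ell$ and $V=\operatorname{Var}_P\ell$, the recursion becomes
$$b'=b+Dh,\qquad h'=h\sqrt{\omega^2+V/\kappa}.\tag{4}$$
The mean sets the direction of motion, and the variance decides whether the steps grow or shrink. The critical variance is
$$V_{\mathrm c}=(1-\omega^2)\,\frac{\pi^2}{3}.$$
For $\omega=0$, each iteration applies the factor $\sqrt3/\pi$ familiar from comparisons of logit and probit fits (Amemiya, 1981).

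## 4 CONVERGENCE RESULTS

**Assumption 1 (Model class).** The set $\Theta$ is a compact metric space containing every $\theta_k^*$. The map $(\theta,y)\mapsto g_\theta(y)$ is continuous, and $\|g_\theta(y)\|\le C(1+\|y\|)$.

**Assumption 2 (Stable regimes).** For some $\mu<1$, any two trajectories of the same true regime, driven by noises $\epsilon$ and $\tilde\epsilon$, satisfy
$$\|y_t-\tilde y_t\|\le C\mu^t\|y_0-\tilde y_0\|+C\sum_{j=1}^t\mu^{t-j}\|\epsilon_j-\tilde\epsilon_j\|.$$

**Assumption 3 (Unique fits).** All elements of $\Theta_u$ have the same density, denoted $f^u$.

Assumption 1 covers linear mechanisms and fixed networks with Lipschitz activations, when the weights are bounded. Assumption 2 holds for all stable linear regimes. Assumption 3 is automatic for a pure window, whose best fit is the true density. We put $\ell_u=\log(f^u/f^{u+1})$.

The first result allows any initial position and width.

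**Theorem 1 (Isolated border).** *Let $P,Q$ be the stationary laws of two consecutive regimes, and let $\ell$ be the log ratio of their densities. Under (3), the width tends to zero and the border converges. The limit equals $\tau$ for every start if and only if*
$$\min(\operatorname{Var}_P\ell,\ \operatorname{Var}_Q\ell)\ge V_{\mathrm c}.$$

The next two results concern the full algorithm under Assumptions 1–3. In each part there are constants $\delta,C>0$ such that, for $\lambda\le\delta$, the conclusion holds with high probability, simultaneously for all $\delta$-close initial states of the kind described. A superscript $(n)$ denotes the iteration.

**Theorem 2 (Stalling or invasion).** *Suppose no inner boundary $\beta_uT$ is a change point. Let $D_u$ and $V_u$ be the mean and variance of $\ell_u$ under the regime active at $\beta_uT$, and put $r_u=\sqrt{\omega^2+V_u/\kappa}$.*

*(a) Suppose $V_u<V_{\mathrm c}$ for all $u$, and fix $\varepsilon>0$, on which $\delta$ may depend. For $1\le n\le\delta T/\nu$, no window is discarded, and*
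$$\Big|b_u^{(n)}-b_u^{(0)}-D_u\frac{1-r_u^n}{1-r_u}\,h_u^{(0)}\Big|\le\varepsilon h_u^{(0)}+Cn\nu .$$

*(b) Suppose $U=\{u:V_u>V_{\mathrm c}\}$ is nonempty and every border in $U$ adjoins a pure window. Let the initial widths be equal and at least $\nu$. Within $C\log T$ iterations, some border in $U$ advances at least $T/C$ samples from its pure side towards its impure side.*

**Theorem 3 (Recovery of regimes and graphs).** *Let $N=K$ and $\beta_k=a_k$, and put*
$$V^*=\min_{k<K}\ \min\big(\operatorname{Var}_{P_k}\ell_k,\ \operatorname{Var}_{P_{k+1}}\ell_k\big).$$

*(a) If $V^*>V_{\mathrm c}$ and the initial widths are at least $\nu$, then for $C\log T\le n\le\sqrt T$ all $K$ fitted graphs equal the true ones, and*
$$\max_k\big(|b_k^{(n)}-\tau_k|+h_k^{(n)}\big)\le Cn\nu .$$

*(b) If $V^*<V_{\mathrm c}$, then some change point $\tau_k$ has a side with the following property. A border that starts on this side, at distance $\Delta\ge Ch_k^{(0)}$, stays at distance at least $\Delta/2$ for all $n\le\Delta/(C\nu)$.*

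Stopping at $n=\lceil C\log T\rceil$ in (a) gives error $O(\log^4T)$. In (b), $\Delta$ may be any small fixed fraction of $T$, so $\Omega(T/\log^3T)$ iterations are needed. For $\omega=1$ we have $V_{\mathrm c}=0<V^*$, so **without rounding, part (a) needs no separation between the regimes beyond their being distinct.**

When the changes are weak, a wide initial gate does not prevent stalling.

**Corollary 1 (Arbitrary initial widths).** *Let $\omega=0$. Fix $\Theta$, the constants of Assumption 2, the fractions $a_k$ and $\beta_u$, a stable regime in $\Theta$ with stationary law $P_0$, and $\varepsilon>0$. There are $\delta>0$ and a weak neighbourhood of $P_0$ with the following property. If it contains every $P_k$ and $\lambda\le\delta$, then with high probability the window initialization, with any widths in $(0,T]$, keeps all borders within $\varepsilon T$ of their starting points for $\delta T/\nu$ iterations.*

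The proofs are in Appendices A–C.

## 5 EXAMPLES

Both examples use $\omega=0$, $L=0$, and linear mechanisms with a sufficiently large bound on the weights.

### 5.1 A spurious regime

Let $x^1,x^2$ be independent sources. Let $x^3=wx^1+\epsilon^3$ up to time $T/2$ and $x^3=wx^2+\epsilon^3$ afterwards, with $w\ne0$. Start from three equal windows.

On the middle window, regressing $x^3$ on both sources gives coefficients $w/2$ and residual variance $v=1+w^2/2$. In any causal order, the residual variances of the nodes satisfy $v_1v_2v_3=v$ and $v_3\ge v$. Hence
$$v_1+v_2+v_3\ge v_3+2\sqrt{v/v_3}\ge v+2,$$
with equality only if node 3 comes last. The unique best fit is thus the collider $x^1\to x^3\leftarrow x^2$, which occurs in neither regime.

At the first border, $\ell_1=z\epsilon^3+z^2/2$ with $z=w(x^1-x^2)/2$. Together with symmetry, this gives
$$D_1=-D_2=\frac{w^2}4,\qquad V_1=V_2=\frac{w^2}2+\frac{w^4}8 .$$
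The threshold is $|w|=\big(\sqrt{4+8\pi^2/3}-2\big)^{1/2}\approx1.87$. Below it, in the setting of Theorem 2(a), the algorithm retains three regimes and the middle graph contains the collider. For $w=1$, the total travel $D_1/(1-r_1)$ is about $0.44$ initial widths.

### 5.2 Large divergence does not suffice

Let the first regime be the empty graph, so that $P=\mathcal N(0,I_d)$. Put
$$q=1+(d-1)^{-1/2},\qquad z_i=(q^{1-i}-q^{-i})^{1/2},\qquad \Omega=q(I-zz^\top).$$
The $j$th leading principal minor of $\Omega$ is $q^j(1-\sum_{i\le j}z_i^2)=1$. Hence $\Omega=A^\top A$ with $A$ unit triangular, and $Ax=\epsilon$ is an admissible second regime.

Here $\ell=\frac12x^\top(\Omega-I)x$. The eigenvalues of $\Omega$ are $q$, repeated $d-1$ times, and $q^{1-d}$. Therefore
$$D=\mathbb E_P\ell\ge\tfrac12\big(\sqrt{d-1}-1\big),\qquad \operatorname{Var}_P\ell\le1 .$$
The test that compares $\ell$ with $D/2$ has error probabilities at most $4/D^2$ and $e^{-D/2}$. For large $d$, one sample thus identifies its regime with probability near one. Yet Theorem 3(b) applies for every $d\ge2$.

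## 6 CONCLUSION

Fitting the data better gives a pure window the correct direction of growth. Whether that growth is sustained depends on the variance of the log-likelihood ratio, with threshold π²/3 for rounded labels and zero for unrounded ones.

**Limitations.** Theorem 3 is local and uses the correct number of segments. Theorem 2(b) proves a macroscopic invasion, but not global convergence from surplus windows. The critical case is settled only for the isolated border. We assume that both fitting problems are solved as specified. An implementation that stops the gate fit early follows a different recursion.

## A THE ISOLATED BORDER

We first record two consequences of Assumption 2. Comparing a noiseless trajectory with its own time shift shows that it is bounded, so all moments of $y_t$ are bounded uniformly in $t$ and $T$. Starting a regime ever further in the past gives its unique stationary law $P_k$. This law has all moments, and it has a positive density because $f_\theta>0$.

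### A.1 A decreasing distance

**Lemma 1.** *Let $\ell$ have a finite third moment under $P$ and $Q$. Then (2) defines continuous functions $m$ and $r\ge0$ on $[-\infty,\infty]$. Their values at $+\infty$ and $-\infty$ are those of (4) under $P$ and $Q$ respectively, and $r(c)^2=r(\pm\infty)^2+O(1/|c|)$ as $c\to\pm\infty$.*

*In the setting of Theorem 1, there is also $\eta>0$ such that, for all real $c$,*
$$r(c)\ge\eta,\qquad \sqrt{(c-m(c))^2+\kappa r(c)^2}\le\sqrt{c^2+\kappa}-\eta.\tag{5}$$

*Proof.* Moving the origin in (2) to $c$ gives
$$m-c=\mathbb E_Q(Z-c)_+-\mathbb E_P(c-Z)_+,$$
$$(m-c)^2+\kappa r^2=\mathbb E_Q(Z-c)_+^2+\mathbb E_P(c-Z)_+^2.\tag{6}$$
Consequently
$$\kappa r^2=\operatorname{Var}_Q(Z-c)_++\operatorname{Var}_P(c-Z)_++2\,\mathbb E_Q(Z-c)_+\,\mathbb E_P(c-Z)_+\ge0.\tag{7}$$
Markov's inequality gives $|\mathbf 1_{s>0}-G_c(s)|\le C(1+|s|)^{-3}$ uniformly in $c$. Dominated convergence proves continuity. The profile $G_c$ differs from $G_{+\infty}$ only for $s>c$, and from $G_{-\infty}$ only for $s\le c$. This proves the $O(1/|c|)$ estimate.

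Now take the setting of Theorem 1. Conditioning on the past gives $\mathbb E_Qe^{\ell}=\mathbb E_Pe^{-\ell}=1$. Since the densities differ, $\ell$ is nonconstant under the equivalent laws $P$ and $Q$, and $\mathbb E_P\ell>0>\mathbb E_Q\ell$. If (7) vanished, $Z$ would be constant. So $r$ is positive on $\mathbb R$, and it is positive at $\pm\infty$ by (4). Compactness gives the first part of (5).

The right side of (6) is convex and even in $\omega$, so it is largest at $\omega=1$. At that value, strict concavity of $z\mapsto\sigma(a+\log z)$ and Jensen's inequality give
$$Q(Z>s)=\mathbb E_Q\,\sigma(\ell-s)<\sigma(-s),\qquad P(Z<s)=\mathbb E_P\,\sigma(s-\ell)<\sigma(s).$$
Integrating these tails shows that (6) is strictly less than
$$\mathbb E(\Lambda-c)_+^2+\mathbb E(c-\Lambda)_+^2=c^2+\kappa .$$
The gap between the two square roots in (5) is thus positive and continuous. It tends to $\mathbb E_P\ell>0$ at $+\infty$ and to $-\mathbb E_Q\ell>0$ at $-\infty$, so its infimum is positive. ∎

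### A.2 Proof of Theorem 1

Put $R_n=\sqrt{(b_n-\tau)^2+\kappa h_n^2}$. By (5), $h_n>0$ and $R_{n+1}\le R_n-\eta h_n$. Hence $\sum h_n<\infty$. Since $m$ is bounded, $b_n$ converges.

Suppose both variances are at least $V_{\mathrm c}$, so that $r(\pm\infty)\ge1$. If $\lim b_n\ne\tau$, then $1/|c_n|=O(h_n)$. Lemma 1 gives $h_{n+1}\ge h_n(1-Ch_n)$ for large $n$. As $\sum h_n<\infty$, the product of these factors is positive. This contradicts $h_n\to0$.

Conversely, suppose $\operatorname{Var}_P\ell<V_{\mathrm c}$; the other case is symmetric. There are $c_*>0$ and $\bar r<1$ with $r(c)\le\bar r$ for $c\ge c_*$. Start with $c_0\ge c_*+\|m\|_\infty/(1-\bar r)$. Induction gives $h_n\le\bar r^{\,n}h_0$ and $\tau-b_n\ge c_*h_0$ for all $n$. ∎

## B ONE ITERATION ON A FINITE SAMPLE

The argument has three steps:

- We isolate a high-probability event on which the rest of the proof is deterministic.
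- We show that nearly correct weights produce a close state.
- We show that each border follows (3), with an error that is small relative to its own width.

### B.1 Typical samples

Metrize weak convergence by $\mathrm d(P,Q)=\sum_j2^{-j}|\mathbb E_P\phi_j-\mathbb E_Q\phi_j|$, for a convergence-determining sequence of 1-Lipschitz functions bounded by 1. Put $B_t=1+\|y_t\|^2$. Assumption 1 gives $|\log f_\theta(y_t)|\le CB_t$.

Call the sample *$\delta$-typical* if $T\ge1/\delta$ and the following hold.

- **(T1)** For every interval $I$ within segment $k$ with $|I|\ge\delta\nu$, the empirical law of $(y_t)_{t\in I}$ is within $\delta$ of $P_k$.
- **(T2)** For every interval $I$, $\sum_{t\in I}B_t^3\le C_0(|I|+\nu)$.

**Lemma 2.** *There is $C_0$, depending only on $d,L,K,y_0$ and the constants in Assumptions 1–2, such that for each $\delta>0$ the sample is $\delta$-typical with high probability.*

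*Proof.* We use Gaussian concentration: an $M$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2M^2)}$ (Boucheron et al., 2013, Theorem 5.6).

Apply Assumption 2 across the $K$ segments, and then Young's convolution inequality. This shows that the map from the noise sequence to $(y_t)_{t\le T}$ is $C$-Lipschitz in Euclidean norm. The average of $\phi_j(y_t)$ over $I$ is therefore $C|I|^{-1/2}$-Lipschitz. Coupling with a stationary trajectory puts its mean within $C/|I|$ of $\mathbb E_{P_k}\phi_j$. A union bound over at most $T^2$ intervals and finitely many $j$ proves (T1).

The function $(\sum_{t\in I}\|y_t\|^6)^{1/6}$ is $C$-Lipschitz and has mean at most $C|I|^{1/6}$. It exceeds its mean by $C\sqrt{\log T}$ with probability at most $T^{-3}$. Another union bound proves (T2). ∎

### B.2 The fitting steps

Define the cumulative weights $\Gamma_u(t)=\sum_{v>u}\gamma_{t,v}$ and $\Pi'_u(t)=\sum_{v>u}p'_v(t)$. For $F$ with values in $[0,1]$, put
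$$S_1(F;b)=\sum_t\big(\mathbf 1_{t>b}-F(t)\big),\qquad S_2(F;b)=\sum_t2(t-b)\big(\mathbf 1_{t>b}-F(t)\big).$$
Every term of $S_2$ is nonnegative. By (1),
$$|S_j(\Pi'_u;b)-S_j(\Gamma_u;b)|\le4N\qquad(j=1,2;\ 0\le b\le T).\tag{8}$$

**Lemma 3.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $\lambda\le\delta$, the sample is $\delta$-typical, and $\sum_{t,u}|\gamma_{t,u}-\mathbf 1_{W_u}(t)|\le\delta T$, then the fitted state is $\varepsilon$-close.*

*Proof.* Consider any sequence of instances with $\delta\to0$.

*Models.* By Hölder's inequality and (T2), replacing $\gamma_{t,u}$ with $\mathbf 1_{W_u}(t)$ changes the objective by at most $C\delta^{2/3}$. The empirical law on $W_u$ converges weakly to $\bar P_u$ and has bounded sixth moment. The functions $\log f_\theta$ are equicontinuous on compact sets and grow at most quadratically. Hence the objective converges uniformly to $(\beta_u-\beta_{u-1})\,\mathbb E_{\bar P_u}\log f_\theta$, and its maximizers approach $\Theta_u$.

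*Gate.* By (8), $S_2(\Pi'_u;\beta_uT)=o(T^2)$. It follows that $\sum_t|\mathbf 1_{t>\beta_uT}-\Pi'_u(t)|=o(T)$, and so $\sum_t|p'_u(t)-\mathbf 1_{W_u}(t)|=o(T)$. Eventually there are times $t_-\le\beta_uT<t_+$, both within $\varepsilon T$ of $\beta_uT$, with $p'_u(t_-)\ge0.9$ and $p'_{u+1}(t_+)\ge0.9$. The affine function $\log(p'_{u+1}/p'_u)$ is below $-1$ at $t_-$ and above $1$ at $t_+$. Thus $t_-<b'_u<t_+$ and $0<h'_u\le\varepsilon T$. ∎

### B.3 Reduction to the border recursion

Let $m_u(c)$ and $r_u(c)$ be given by (2), with $\ell=\ell_u$ and with $P,Q$ the stationary laws on the two sides of $\beta_uT$.

**Lemma 4.** *There is $C$ such that for every $\varepsilon>0$ there is $\rho>0$ with the following property. Let $\lambda\le\rho$, let the sample be $\rho$-typical, and let the initial state be $\rho$-close. As long as the gates have remained $\rho$-close, the next iteration satisfies*
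$$\sum_{t,u}|\gamma_{t,u}-\mathbf 1_{W_u}(t)|\le C\max_u\big(|b_u-\beta_uT|+h_u+\nu\big).\tag{9}$$
*It maps the $u$th border $(b,h)$ to $(b',h')$ with $h'>0$ and*
$$|b'-b|+h'\le C\max(h,\nu).\tag{10}$$
*If $h\ge\nu$ and $c=(\beta_uT-b)/h$, then moreover*
$$|b'-b-h\,m_u(c)|+|h'-h\,r_u(c)|\le\varepsilon h.\tag{11}$$

*Proof.* Take $\rho$ small enough that the borders are ordered. Fix $u$, and put $s=(t-b)/h$ and $H=\max(h,\nu)$.

**Step 1: tails.** If $s>0$ and $v\le u$, then
$$\log\frac{p_{u+1}(t)}{p_v(t)}=\sum_{j=v}^u\frac{t-b_j}{h_j}\ge s.$$
A symmetric bound holds for $s\le0$ and $v>u$. Thus any gate with ordered borders and positive widths satisfies
$$\Big|\mathbf 1_{t>b}-\sum_{v>u}p_v(t)\Big|\le Ne^{-|s|}.\tag{12}$$
All log-density ratios are at most $CB_t$. So for $|s|>2CB_t$, each label on the wrong side of the border has weight at most $e^{-|s|/2}$. Whatever the models, we obtain
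$$|\mathbf 1_{t>b}-\Gamma_u(t)|\le CB_t^3(1+|s|)^{-3}.$$
Sum over the shells $2^jAH<|t-b|\le2^{j+1}AH$ and use (T2). For $A\ge1$, this gives
$$\sum_{|t-b|>AH}|t-b|\,|\mathbf 1_{t>b}-\Gamma_u(t)|\le C\sum_{j\ge0}\frac{(2^jAH)^2}{(2^jA)^3}\le\frac{CH^2}{A}.\tag{13}$$
In particular, $S_2(\Gamma_u;b)\le CH^2$ and $\sum_t|\mathbf 1_{t>b}-\Gamma_u(t)|\le CH$. The latter proves (9), which also shows that no label is discarded.

By (9) and Lemma 3, the current and next states are both $o(1)$-close as $\rho\to0$, uniformly over the iterations considered. It remains to prove (10) and (11) along an arbitrary sequence of such instances.

**Step 2: size of the update.** If $t=\beta_uT+o(T)$ and $j\ne u$, then $|t-b_j|/h_j\to\infty$, and likewise for the new gate. Labels other than $u$ and $u+1$ therefore have vanishing gate weight at these times. In particular,
$$\Pi'_u(t)=\sigma\big((t-b')/h'\big)+o(1).\tag{14}$$
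By (8), $S_2(\Pi'_u;b)\le CH^2$. For a constant $A$ depending only on this $C$, there must be $t_-\in[b-AH,b]$ with $\Pi'_u(t_-)\le0.1$, and $t_+\in(b,b+AH]$ with $\Pi'_u(t_+)\ge0.9$. By (14), eventually $t_-<b'<t_+$ and $h'\le AH$. This proves (10).

**Step 3: the limit.** Let $h\ge\nu$. By (10), we may pass to a subsequence on which
$$c\to\bar c\in[-\infty,\infty],\qquad (b'-b)/h\to\bar m,\qquad h'/h\to\bar r.$$
Give mass $1/h$ to each point $((t-b)/h,\,y_t)$. A fixed closed $s$-interval of positive length that avoids $\bar c$ eventually corresponds to at least $\rho\nu$ consecutive times in one segment. By (T1), these measures converge weakly on each strip $|s|\le A$. The limit is $ds\otimes P$ for $s<\bar c$ and $ds\otimes Q$ for $s>\bar c$.

The ratio $\log(f_{\theta^u}/f_{\theta^{u+1}})$ converges locally uniformly to $\ell_u$, and the other labels have vanishing gate weight. As a function of $(s,y)$, the weight $\Gamma_u$ therefore converges locally uniformly to $\sigma((s-\ell_u(y))/\omega)$. For $\omega=0$, this holds off the closed set $\{s=\ell_u(y)\}$, which is null for the limit measure. With (13) controlling the tails,
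$$S_1(\Gamma_u;b)/h\to m_u(\bar c),\qquad S_2(\Gamma_u;b)/h^2\to m_u(\bar c)^2+\kappa r_u(\bar c)^2 .$$

By (14), the rescaled $\Pi'_u$ converges almost everywhere to the distribution function of $\bar m+\bar r\Lambda$. Its tails are controlled by (12). Hence
$$S_1(\Pi'_u;b)/h\to\bar m,\qquad S_2(\Pi'_u;b)/h^2\to\bar m^2+\kappa\bar r^2 .$$
Since $h\to\infty$, (8) forces $\bar m=m_u(\bar c)$ and $\bar r=r_u(\bar c)$. Continuity of $m_u$ and $r_u$ now gives (11). ∎

## C STALLING, INVASION AND RECOVERY

In each proof we choose the tolerance in Lemma 4, then its $\rho$, and finally $\delta$ small relative to $\rho$. We work on the typical event of Lemma 2. For a single border we write $b_n,h_n$.

### C.1 Proof of Theorem 2

Here $P=Q$ at every border, so $m_u(c)\equiv D_u$ and $r_u(c)\equiv r_u$.

**Part (a).** Use a tolerance $\varepsilon'\le\min_u(1-r_u)/2$. Applying (11) when $h_n\ge\nu$, and (10) otherwise, gives
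$$|b_{n+1}-b_n-D_uh_n|+|h_{n+1}-r_uh_n|\le\varepsilon'h_n+C\nu.\tag{15}$$
Therefore
$$h_n\le(r_u+\varepsilon')^nh_0+C\nu,\qquad \sum_{j<n}h_j+|b_n-b_0|\le C(h_0+n\nu),$$
with $C$ independent of $\varepsilon'$. For $n\le\delta T/\nu$ the gates are thus $C\delta$-close, so Lemma 4 applies throughout by induction.

The error $e_n=h_n-r_u^nh_0$ satisfies $e_0=0$ and $|e_{n+1}|\le r_u|e_n|+\varepsilon'h_n+C\nu$. Hence $\sum_{j<n}|e_j|\le C(\varepsilon'h_0+n\nu)$. Sum the position increments in (15), and take $\varepsilon'\le\varepsilon/C$.

**Part (b).** Let $u\in U$. The pure window beside this border is fitted by the true density at the border. The other fit differs, because $V_u>0$, so the other window is impure. Thus $|D_u|$ is a positive conditional Kullback–Leibler divergence, and the sign of $D_u$ points towards the impure side.

Choose $\varepsilon$ with $r_u\ge1+2\varepsilon$ and $|D_u|\ge2\varepsilon$ for all $u\in U$. Let $n$ be the first iteration whose gate is not $\rho$-close. For $u\in U$ and $j\le n$, (11) gives $h_u^{(j)}\ge(1+\varepsilon)^jh^{(0)}$. Hence $n\le C\log T$. Every step of these borders has the sign of $D_u$, and
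$$|b_u^{(n)}-b_u^{(0)}|\ge\tfrac12|D_u|\sum_{j<n}h_u^{(j)} .$$
For $v\notin U$ we have $r_v\le1$, so (10) and (11) give $h_v^{(j)}\le C(1+\varepsilon)^jh^{(0)}$. By (10), every border $v$ now satisfies
$$|b_v^{(n)}-b_v^{(0)}|+h_v^{(n)}\le C\sum_{j<n}\max(h_v^{(j)},\nu)\le C\max_{u\in U}|b_u^{(n)}-b_u^{(0)}|.$$
If $\delta\le\rho/2$, the left side is at least $\rho T/2$ for some $v$. ∎

### C.2 Proof of Theorem 3

Fix a border $k$ and put $R_n=\sqrt{(b_n-\tau_k)^2+\kappa h_n^2}$. Combine (5) with (10) and (11), using a small tolerance. For some $\eta\in(0,1)$,
$$\begin{aligned}
&R_{n+1}\le R_n-\eta h_n\ \text{ and }\ h_{n+1}\ge\eta h_n&&\text{if }h_n\ge\nu,\\
&R_{n+1}\le R_n+C\nu&&\text{if }h_n<\nu.
\end{aligned}\tag{16}$$
Thus $R_n\le R_0+Cn\nu$ at every border. For small $\delta$, the gates stay $\rho$-close for all $n\le\delta T/\nu$, whatever the value of $V^*$.

**Part (a): borders.** Since $r_k(\pm\infty)>1$, we can decrease the tolerance and $\eta$, and choose $c_*$, so that
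$$h_{n+1}\ge(1+\eta)h_n\qquad\text{whenever }h_n\ge\nu\text{ and }|c_n|\ge c_*.\tag{17}$$
The width therefore grows until the first time $n_0$ with $|c_{n_0}|<c_*$, and $n_0\le C\log T$. Let $n_1>n_0$ be the first time with $h_{n_1}<\nu$.

Put $q_n=h_n/R_n=(c_n^2+\kappa)^{-1/2}$ and $q_*=(c_*^2+\kappa)^{-1/2}$. Consider $n_0\le n<n_1$. If $q_n>q_*$, then (16) gives $q_{n+1}\ge\eta q_*$. Otherwise (16) and (17) give $q_{n+1}\ge q_n$. Hence $q_n\ge\eta q_*$ for $n_0\le n\le n_1$, and
$$R_{n+1}\le(1-\eta^2q_*)R_n\qquad(n_0\le n<n_1).$$
It follows that $n_1\le C\log T$ and $R_{n_1}\le\nu/(\eta q_*)$. By (16), $R_n\le Cn\nu$ afterwards.

**Part (a): graphs.** We first check that $f_\theta=f_{\theta_k^*}$ implies $g_\theta=g_{\theta_k^*}$. This is the known equal-variance argument (Peters and Bühlmann, 2014; Gao et al., 2020). Fix the past, and choose a node $i$ with no instantaneous parent under $\theta$. Then $x^i$ has variance one. Under $\theta_k^*$ its variance is $1+\operatorname{Var}g_{\theta_k^*,i}$. By continuity and full support, $g_{\theta_k^*,i}$ is constant for this past and equals $g_{\theta,i}$. Cancel the common density factor, fix $x^i$, and repeat.

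Dependence on a variable is an open condition on $\theta$. So $\mathcal G(\theta)\supseteq\mathcal G(\theta_k^*)$ in a neighbourhood of the compact set $\Theta_k$. For $C\log T\le n\le\sqrt T$, the right side of (9) is $o(T)$. For small $\lambda$, Lemma 3 puts the fitted model in this neighbourhood.

By Lemma 2, the sample is $\delta_T$-typical with high probability for some $\delta_T\to0$. As in the proof of Lemma 3, the unpenalized objective then converges uniformly to a function maximized at $\theta_k^*$. A strict supergraph gains at most $o(1)$ over $\theta_k^*$ and pays at least $\lambda$ more. The fitted graph is therefore exact.

**Part (b).** Suppose $\operatorname{Var}_{P_k}\ell_k<V_{\mathrm c}$, and start to the left of $\tau_k$; the other case is symmetric. For a small tolerance, there are $c_*>0$ and $\bar r<1$ such that $h_{n+1}\le\bar rh_n+C\nu$ whenever $c_n\ge c_*$. If $c_j\ge c_*$ for all $j<n$, where $n\ge1$, then (10) gives
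$$h_n+|b_n-b_0|\le C_1(h_0+n\nu).$$
Choose the constant in the theorem so large that $c_0\ge c_*$ and the right side is at most $\Delta/(2+2c_*)$ throughout the stated range. Then $\tau_k-b_n\ge\Delta/2\ge c_*h_n$, which closes the induction. ∎

### C.3 Proof of Corollary 1

Suppose $\mathrm d(P_k,P_0)\le\delta$ for all $k$. With high probability, the sample is $2\delta$-typical for the *single-regime* model $P_0$. To see this, cut each interval at the change points and apply Lemma 2 with a much smaller tolerance. Pieces too short for (T1) make up a negligible fraction of the interval, and $C_0$ is uniform over the regimes considered. Lemmas 3 and 4 and the proof of Theorem 2(a) use the data only through typicality, so we may apply them to this single-regime model.

Let $\delta\to0$. By Lemma 3 and (T2), the initial models satisfy
$$\frac1T\sum_t\max_{u,v}\Big|\log\frac{f_{\theta^u}(y_t)}{f_{\theta^v}(y_t)}\Big|\to0 .$$
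Fix $\xi>0$, and consider a time in $W_u$ at distance at least $\xi T$ from all borders. Since all widths are at most $T$, the gate favours $u$ over every other label by at least $\xi$ in log odds. The first expectation step therefore changes only $o(T)$ labels. By Lemma 3, the next state is $o(1)$-close. Theorem 2(a), with $D_u=V_u=0$, completes the proof. ∎
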